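\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Cov}{{\bf Cov}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Iterative Maximum Likelihood on the Interval of Length Four:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Four agents on a path each hold an independent $N(\mu,1)$ signal. In every
round, each agent replaces its estimate of $\mu$ by the best unbiased
combination of its own estimate and those of its neighbors. Mossel and Tamuz
proved that the four estimates converge to a common, explicit limit. Its
variance is $2-\sqrt3$, whereas the optimum is $1/4$.

In this paper we give a simpler proof. The original one computes the update
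map in coordinates and solves a nonlinear recursion by guessing an identity.
We show that this identity follows from linearity, because all the estimates
that an inner agent sees were formed with knowledge of one common earlier
estimate. The update map is never computed, and the theorem follows from the
relation $V_{t+1}=1/(4-V_t)$ between successive variances.
\end{abstract}

\section{Introduction}

Agents who exchange opinions over a network may or may not succeed in pooling
what they know. If they average with fixed weights, as in DeGroot's
model~\cite{DeGroot}, the outcome is determined by a Markov chain. If they are
Bayesian, have Gaussian signals and remember everything, they reach the
optimal estimate in finitely many rounds (see~\cite{DVZ} and~\cite{MOT}).
Recent work in machine learning asks related questions about least squares
learners on acyclic networks (see, e.g.,~\cite{KRR}).

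Mossel and Tamuz~\cite{MT} introduced a model in which the agents combine
their neighbors' estimates optimally, but remember nothing. Their Theorem~A.1
determines the limit on the interval of length four, and so shows that such
agents can lose information permanently.

The proof in~\cite{MT}, which is the only one we know of, changes basis and
computes the action of one round on a $4\times4$ matrix of coefficients. This
yields two coupled rational recursions of second order, which are reduced to
one and solved by a guess. The guess is equivalent to an identity that the
authors report finding by chance: the variance of an inner agent's estimator
equals the weight it puts on the two inner signals minus the weight it puts on
the two outer ones. Two questions arise:
\begin{itemize}
\item Why should the variance, which is quadratic in the weights, agree with a
  linear function of them?
\item Can the limit be found without computing the updates?
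\end{itemize}
Lemma~\ref{lem:identity} answers the first question, and leads to a positive
answer to the second. Our contribution is the proof of that lemma and the
direct passage from it to the theorem. The identity itself, the Euclidean view
of the process and the use of the reflection symmetry all come
from~\cite{MT}. We assume no result of that paper.

\subsection{Formal Definition of the Model}

Let $G$ be a finite connected graph, and let $N(v)$ consist of the vertex $v$
together with its neighbors. The signals $X_v=X_v(0)$ are uncorrelated normal
variables with unknown mean $\mu$ and variance one. A linear combination of
the signals is \emph{unbiased} if its coefficients sum to one. The estimators
available to agent $v$ after round $t$ form the affine space
\[
  \A_v(t)=\Big\{\sum_{w\in N(v)}\alpha_wX_w(t)\;:\;
  \alpha_w\in\mathbb{R},\ \sum_{w\in N(v)}\alpha_w=1\Big\},
\]
and $X_v(t+1)$ is the element of $\A_v(t)$ of least variance. In particular,
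$X_v(1)$ is the plain average of the signals in $N(v)$.

The \emph{interval of length four} is the path with vertices $a,b,c,d$, in
this order.

\subsection{Statements of the Main Results}

\begin{itemize}
\item We reprove Theorem~A.1 of~\cite{MT}:
\begin{theorem*}[\ref{thm:main}]
  Let $\xi=2-\sqrt3$. On the interval of length four, every $X_v(t)$
  converges to
  \[
    X(\infty)=\tfrac14\big[(1-\xi)(X_a+X_d)+(1+\xi)(X_b+X_c)\big],
  \]
  and $\Var[X(\infty)]=\xi$.
\end{theorem*}
It is the coefficients of the signals that converge, so convergence holds both
in $L^2$ and for every realization.

\item We also recover the convergence rate found in~\cite{MT}:
\begin{proposition*}[\ref{prop:rate}]
  For every agent $v$ of the interval, the ratio of successive $L^2$ distances
  from $X_v(t)$ to $X(\infty)$ tends to $\xi$.
\end{proposition*}
\end{itemize}

\section{General Proofs}

We need two elementary facts, which hold on any graph.

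\subsection{Orthogonality}

Covariance is an inner product on the span of the signals, and the signals are
an orthonormal basis. Thus $X_v(t+1)$ is the foot of the perpendicular from
the origin to $\A_v(t)$. It is therefore unique, and orthogonal to
$W-X_v(t+1)$ for each $W\in\A_v(t)$. That is,
\begin{equation}\label{eq:orth}
  \Cov(X_v(t+1),W)=\Var[X_v(t+1)]\qquad\mbox{for all }W\in\A_v(t).
\end{equation}
This is the usual orthogonality principle of least squares (compare
\cite[Lemma~2.5]{MT}).

\subsection{Leaves Copy Their Neighbors}

For the interval, the next fact can be seen in the matrices of~\cite{MT}.

\begin{lemma}\label{lem:leaf}
  If $N(u)=\{u,v\}$, then $X_u(t+1)=X_v(t)$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Since $N(u)\subseteq N(v)$, both $X_u(t)$ and $X_v(t)$ lie in $\A_v(t-1)$.
Hence $\A_u(t)\subseteq\A_v(t-1)$. The estimator $X_v(t)$ minimizes the
variance over the larger space, and it belongs to the smaller one.
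\end{proof}

\section{Analysis of the Interval of Length Four}

The reflection $a\leftrightarrow d$, $b\leftrightarrow c$ preserves the graph
and acts isometrically on the span of the signals. It therefore exchanges
$X_a(t)$ with $X_d(t)$, and $X_b(t)$ with $X_c(t)$. We write
\[
  V_t=\Var[X_b(t)]=\Var[X_c(t)]
  \qquad\mbox{and}\qquad
  D=X_b+X_c-X_a-X_d,
\]
and note that the reflection fixes $D$.

\subsection{The Variance Is Linear Along the Process}

\begin{lemma}\label{lem:identity}
  $\Cov(X_b(t),D)=\Cov(X_c(t),D)=V_t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The first equality holds by symmetry. The second holds for $X_b(0)=X_b$, where
both sides are $1$, and for $X_b(1)=\frac13(X_a+X_b+X_c)$, where both are
$\frac13$. Let $t\ge1$, and assume the claim at times $t-1$ and $t$.

Put $W=X_b(t-1)$ if $t\ge2$, and $W=X_c(0)$ if $t=1$. In the first case
$W=X_a(t)$ by Lemma~\ref{lem:leaf}, and in the second $W=3X_b(1)-2X_a(1)$.
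Either way, $\A_b(t)$ is the affine hull of $W$, $X_b(t)$ and $X_c(t)$.

Both $b$ and $c$ saw $W$ at time $t-1$, that is,
$W\in\A_b(t-1)\cap\A_c(t-1)$. So the induction hypothesis and
Eq.~\ref{eq:orth} give
\[
  \Cov(U,D)=\Var[U]=\Cov(U,W)\qquad\mbox{for }U=W,\ X_b(t),\ X_c(t).
\]
The two outer expressions are linear in $U$, so they agree on all of
$\A_b(t)$. Taking $U=X_b(t+1)$ and using Eq.~\ref{eq:orth} once more,
\[
  \Cov(X_b(t+1),D)=\Cov(X_b(t+1),W)=V_{t+1}.\qedhere
\]
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:main}
  Let $\xi=2-\sqrt3$. On the interval of length four, every $X_v(t)$
  converges to
  \[
    X(\infty)=\tfrac14\big[(1-\xi)(X_a+X_d)+(1+\xi)(X_b+X_c)\big],
  \]
  and $\Var[X(\infty)]=\xi$.
\end{theorem}
\begin{proof}
The unbiased estimators fixed by the reflection are those of the form
\[
  S(s)=\tfrac14(X_a+X_b+X_c+X_d+sD),\qquad s\in\mathbb{R},
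\]
and the parameter is given by $s=\Cov(S(s),D)$. For any unbiased $U$,
\begin{equation}\label{eq:sym}
  \Cov(U,S(s))=\tfrac14\big(1+s\,\Cov(U,D)\big).
\end{equation}

The midpoint $\frac12(X_b(t)+X_c(t))$ is unbiased and fixed by the reflection,
so by Lemma~\ref{lem:identity} it equals $S(V_t)$. It lies in $\A_b(t)$.
Hence Eqs.~\ref{eq:orth} and~\ref{eq:sym} and Lemma~\ref{lem:identity} give
\begin{equation}\label{eq:rec}
  V_{t+1}=\Cov(X_b(t+1),S(V_t))=\tfrac14(1+V_tV_{t+1}).
\end{equation}
Since $X_b(t)\in\A_b(t)$, we have $1=V_0\ge V_1\ge\dots\ge0$. So $V_t$
converges to a root of $4x=1+x^2$ in $[0,1]$, and the only such root is $\xi$.

The estimator $X(\infty)$ in the statement is $S(\xi)$. By Eq.~\ref{eq:sym}
its variance is $\frac14(1+\xi^2)=\xi$, and its covariance with $X_b(t)$ is
$\frac14(1+\xi V_t)$. Therefore
\begin{equation}\label{eq:dist}
  \Var[X_b(t)-X(\infty)]=V_t+\xi-\tfrac12(1+\xi V_t)
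  =\big(1-\tfrac{\xi}{2}\big)(V_t-\xi)\longrightarrow0.
\end{equation}
The left side is the squared distance between the two coefficient vectors, so
$X_b(t)\to X(\infty)$. The same follows for $c$ by symmetry, and then for $a$
and $d$ by Lemma~\ref{lem:leaf}.
\end{proof}

\subsection{Rate of Convergence}

\begin{proposition}\label{prop:rate}
  For every agent $v$ of the interval, the ratio of successive $L^2$ distances
  from $X_v(t)$ to $X(\infty)$ tends to $\xi$.
\end{proposition}
\begin{proof}
As above, it suffices to treat $v=b$. Eq.~\ref{eq:rec} says that
$V_{t+1}=1/(4-V_t)$. Subtracting $\xi=1/(4-\xi)$ gives
\[
  V_{t+1}-\xi=\xi V_{t+1}(V_t-\xi).
\]
Thus $V_t>\xi$ for all $t$, and by Eq.~\ref{eq:dist} the ratio in question is
$\sqrt{\xi V_{t+1}}$, which tends to $\xi$.
\end{proof}

Note that the variances are $1,\frac13,\frac3{11},\frac{11}{41},\dots$. For
instance, the coefficient vectors of $X_b(2)$ and $X_b(3)$ are
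$\frac1{11}(2,4,3,2)$ and $\frac1{41}(7,13,13,8)$, in agreement with
Lemma~\ref{lem:identity}.

\section{Conclusion}

The proof rests on a single feature of the graph: an inner agent has access to
an estimator $W$ that is equal to, or was used in forming, each member of a
set spanning its inputs. This suggests some questions that we do not address:
\begin{itemize}
\item On which other graphs does the variance agree, along the process, with a
  fixed linear function of the weights?
\item Is there a substitute for Lemma~\ref{lem:identity} on longer intervals,
  where an agent need not have a leaf that returns its previous estimator?
\item Does the process converge on every connected graph, as conjectured
  in~\cite{MT}?
\end{itemize}

\end{document}
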